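# Extra servers in the $M^X/M/c$ queue with state-dependent control at idle time and catastrophes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare, for different numbers of servers, the equilibrium sizes of an $M^X/M/c$ queue with finite offered load $\rho$, resurrection at idle time, and catastrophes at rate $\beta$. An extra server makes the equilibrium queue stochastically smaller if $\beta=0$, or if the resurrection batch has increasing failure rate. Examples show how far this can be extended. For every $\beta>0$, some resurrection law makes an extra server increase the mean queue size. On passing from $c>\rho$ to $d>c$ servers, the supremum of the factor of increase, over resurrection laws and catastrophe rates, is exactly $(d-\rho)/(c-\rho)$. For small $\beta$, the means for finitely many server numbers above $\rho$ can be put in any prescribed order. Finally, if $c>\rho$ and ordinary batches have a finite third moment, the least resurrection batch size that allows an increase is asymptotic to a constant times $\beta^{-1/2}$ as $\beta\downarrow0$. The constant is given by a variational formula.

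**Keywords.** Bulk-arrival queue, resurrection, catastrophe, equilibrium queue size, stochastic order

**AMS Subject Classification.** Primary 60K25; Secondary 60J27, 60E15

## 1. Introduction

A queue with state-dependent control at idle time calls in a batch of work when it is empty. This is known as resurrection. A catastrophe removes all customers at once. Single-server queues with these mechanisms were analysed by Chen and Renshaw [2, 3], and bulk service was added by Chen *et al.* [1]. Li and Zhang [11] treated $c$ servers. They obtained the resolvent, the recurrence criteria and the equilibrium distribution, together with formulas for the mean queue size and the mean number waiting [11, Corollaries 3.2 and 4.1].

Those formulas deal with one value of $c$ at a time. The first improvement needed for staffing decisions is a proof that they decrease in $c$. For queues with exogenous arrivals, such comparisons are classical; see Jacobs and Schach [8], Whitt [15] and, more recently, Moyal [12]. For the $M/M/c$ queue the mean is even convex in $c$ (Dyer and Proll [6]). In the other direction, Cohen and Kelly [5] showed that added capacity can increase delay in a network with selfish routing.

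Pathwise comparison breaks down under resurrection, because the queue with more servers empties first and may then jump above the other. In this paper we determine how much monotonicity survives. We know of no earlier treatment of this question.

**Definition 1.1** (see [11]). Let $c\ge1$. The modified $M^X/M/c$ $q$-matrix on $\{0,1,2,\dots\}$ is $Q=Q^*+Q_s+Q_d$. The three summands are conservative, and their only nonzero off-diagonal entries are
$$q^*_{i,i-1}=\min(i,c)b_0,\qquad q^*_{i,i+k}=b_{k+1},\qquad q^{(s)}_{0k}=h_k,\qquad q^{(d)}_{i0}=\beta\qquad(i,k\ge1).$$

We choose the unit of time so that $b_0=1$, and assume throughout that
$$0<\rho:=\sum_{k\ge1}kb_{k+1}<\infty,\qquad 0<h:=\sum_{k\ge1}h_k<\infty .$$
Let $K$ be the resurrection batch size, so that $P(K=k)=h_k/h$, and put $\bar h_j=\sum_{k\ge j}h_k$. We say that $K$ has *increasing failure rate* (IFR) if $h_j/\bar h_j$ is nondecreasing on $\{j:\bar h_j>0\}$. Constant, uniform and geometric batches are IFR.

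An equilibrium exists exactly when $\beta>0$, or when $\beta=0$, $c>\rho$ and $EK<\infty$ [11, Theorems 3.2 and 4.3]. Let $N_c$ be the equilibrium queue size and $L_{w,c}=(N_c-c)^+$ the number waiting. In every comparison, only the number of servers changes. Our results are as follows.

1. If $\beta=0$ and the equilibrium exists, or if $\beta>0$ and $K$ is IFR, then $N_{c+1}\le_{st}N_c$ (Theorem 3.1).
2. For every $\beta>0$ and $c<d$ we find the supremum of $EN_d/EN_c$ over the laws of $K$ with finite mean. It always exceeds $1$. If $c>\rho$, it is at most $(d-\rho)/(c-\rho)$ and tends to this value as $\beta\downarrow0$ (Theorem 4.1).
3. If $\beta>0$, $K$ is long-tailed and ordinary batches have an exponential moment, then every extra server makes the far tail of the queue heavier (Theorem 4.2).
4. For small $\beta$ and finitely many server numbers above $\rho$, the means can be given any prescribed values that are sufficiently close, in ratio, to $1/\beta$ (Theorem 4.4).
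5. If $c>\rho$ and ordinary batches have a finite third moment, we find the exact asymptotics, as $\beta\downarrow0$, of the least batch size needed for $EN_{c+1}>EN_c$ (Theorem 5.1).

The mechanism is this. More servers empty the system more often, and so call in more batches. Without catastrophes, they also clear those batches fast enough to compensate. With catastrophes, a very large batch stays until the next catastrophe, almost regardless of the number of servers.

Several tools come from elsewhere. Our representation of the equilibrium is a multi-server relative of the decompositions of Fuhrmann and Cooper [7] and Kella and Whitt [10]. Identity (3.3) is a perturbation formula of the type due to Schweitzer [14]. The single-crossing argument in Section 3 is standard (see Karlin [9]). The exponential law is a borderline case here, as it is for first passage under restart (Pal and Reuveni [13]).

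Section 2 contains three lemmas on the stopped queue. Section 3 proves monotonicity, Section 4 gives the examples and the sharp factor, and Section 5 gives the lower bound on the batch size.

## 2. The stopped $M^X/M/c$ queue

In this section, either $\beta>0$, or $\beta=0$ and $c>\rho$. Let $X^*$ be the $Q^*$-process and $\tau_j$ its hitting time of $j$. A *descent* is its passage from $j$ to $j-1$. For $j\ge1$ define
$$u_j=E_je^{-\beta\tau_{j-1}},\qquad \theta_j=E_j\int_0^{\tau_{j-1}}e^{-\beta t}dt,\qquad \nu_j(i)=\frac1{\theta_j}E_j\int_0^{\tau_{j-1}}e^{-\beta t}1_{\{X^*_t=i\}}dt .$$
Thus $u_j=1-\beta\theta_j$, and $\nu_j$ is a probability distribution on $\{j,j+1,\dots\}$.

For $j\ge c$, the numbers $u_j$ and $\theta_j$ have constant values $u$ and $\theta$, and the $\nu_j$ are translates of one another. If $c>\rho$, each $\theta_j$ increases to a finite limit as $\beta\downarrow0$, and $\theta\uparrow1/(c-\rho)$.

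A prime marks the corresponding quantity for $c+1$ servers. In particular, $\theta'=\theta'_{c+1}$. Empty products equal $1$.

Put
$$T_c(k)=E_k\int_0^{\tau_0}e^{-\beta t}dt,\qquad S_c(k)=E_k\int_0^{\tau_0}e^{-\beta t}X^*_t\,dt .$$
The path from $k$ to $0$ consists of successive descents. Hence
$$T_c(k)=\sum_{j=1}^k\theta_ju_{j+1}\cdots u_k,\qquad \beta T_c(k)=1-u_1\cdots u_k. \tag{2.1}$$
For $\beta>0$, Dynkin's formula for the identity function gives
$$\beta S_c(k)=k-(c-\rho)T_c(k)+J_c(k),\qquad 0\le J_c(k)\le cT_c(c), \tag{2.2}$$
where $J_c(k)=E_k\int_0^{\tau_0}e^{-\beta t}(c-X^*_t)^+dt$. It also gives $\beta^2S_c(k)\le\beta k+\rho$.

By [11, Theorems 3.3 and 4.4], the equilibrium distribution satisfies
$$\pi_i=\pi_0\sum_{k\ge1}h_k\int_0^\infty e^{-\beta t}P_k(X^*_t=i)\,dt\qquad(i\ge1). \tag{2.3}$$

**Lemma 2.1.** *Whenever the equilibrium exists,*
$$\pi=\pi_0\Big(\delta_0+\sum_{j\ge1}w_j\theta_j\nu_j\Big),\qquad w_j=\sum_{k\ge j}h_ku_{j+1}\cdots u_k, \tag{2.4}$$
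*and*
$$\pi_0=\frac1{1+hET_c(K)},\qquad EN_c=\frac{ES_c(K)}{h^{-1}+ET_c(K)}. \tag{2.5}$$

*Proof.* Split the integral in (2.3) into descents and use the strong Markov property. This gives (2.4). Summing (2.3) against $1$ and against $i$ gives (2.5). ∎

**Lemma 2.2.** *For every $j\ge1$:*

(i) *$u_j\le u_{j+1}$, $u_j\le u'_j$, $\theta_j\ge\theta_{j+1}$ and $\theta_j\ge\theta'_j$;*

(ii) *there are random variables $Y'_j,Y_j,Y_{j+1}$, with laws $\nu'_j,\nu_j,\nu_{j+1}$, such that*
$$Y'_j\le Y_j\le Y_{j+1}\le Y_j+1 .$$

*Moreover, for a fixed initial state, $X^*_t$ is stochastically nonincreasing in $c$.*

*Proof.* Drive all processes by one stream of batch arrivals and by independent unit-rate Poisson processes $\Pi_1,\Pi_2,\dots$. A point of $\Pi_i$ is a departure if $i$ is at most both the current state and the number of servers. This construction orders the stopped processes pathwise, which proves the last assertion.

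Let $X^{(j)}$ start at $j$ and follow these rules, except that departures from state $j$ are cancelled. The cancelled departures are regeneration epochs, and each cycle is a copy of the descent from $j$. Therefore $\nu_j$ is the law of $X^{(j)}$ at an independent exponential time of rate $\beta$. If $\beta=0$, it is the limiting law of $X^{(j)}$.

The inequalities
$$X'^{(j)}\le X^{(j)}\le X^{(j+1)}\le X^{(j)}+1$$
hold initially and are preserved by arrivals. When two neighbours among the first three processes are equal, a departure from the upper one is also a departure from the lower one. When $X^{(j+1)}=X^{(j)}+1$, a departure from $X^{(j)}$ is also a departure from $X^{(j+1)}$. So the inequalities hold at all times. This proves (ii), after passing to a weak limit point if $\beta=0$.

At a cancelled departure of $X^{(j)}$ we have $X'^{(j)}=j$ and $X^{(j+1)}=j+1$, and both of these processes also have a cancelled departure. Their first cycles are thus no longer than that of $X^{(j)}$. This proves (i). ∎

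The next lemma says that an extra server shortens high descents proportionally more than low ones.

**Lemma 2.3.** *The sequence $1-\theta'_j/\theta_j$ is nondecreasing in $j$ and lies in $[0,\theta']$. It is positive for $j>c$.*

*Proof.* Fix $j$. For $i\ge j-1$ let $G(i)=E'_i\int_0^{\tau_{j-1}}e^{-\beta t}dt$, computed with $c+1$ servers. Then $G(j-1)=0$, and for $i\ge j$,
$$(\beta-Q'^*)G(i)=1,\qquad G(i)-G(i-1)=\theta'_i\,u'_j\cdots u'_{i-1}.$$
The two generators differ only by a unit departure rate in the states above $c$. Hence
$$(\beta-Q^*)G(i)=1-\theta'F_j(i),\qquad F_j(i):=1_{\{i>c\}}\,u'_j\cdots u'_{i-1}.$$

Apply Dynkin's formula to the descent from $j$ with $c$ servers. If $\beta>0$, this is legitimate because $G$ is bounded. If $\beta=0$, it is legitimate because $G$ has bounded increments, $\rho<\infty$ and $E_j\tau_{j-1}<\infty$. Since $G(j)=\theta'_j$, we obtain
$$1-\theta'_j/\theta_j=\theta'\,EF_j(Y_j).$$
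The bounds and the positivity follow at once.

For $i\ge j+1$ we have $F_j(i)\le F_{j+1}(i)$. For $i\ge j$ we have $F_j(i)\le F_{j+1}(i+1)$, by Lemma 2.2(i). Lemma 2.2(ii) now gives $F_j(Y_j)\le F_{j+1}(Y_{j+1})$, which proves monotonicity. ∎

## 3. The queue with resurrection: when an extra server helps

Assume that the equilibrium exists and $EK<\infty$. Let $f$ be a bounded nondecreasing function. If $\beta>0$, we also allow $f(i)=i$. Define
$$\xi_0=f(0)-Ef(N_c),\qquad \xi_j=Ef(Y_j)-Ef(N_c)\quad(j\ge1),$$
$$V_0=0,\qquad V_k=\theta_k\xi_k+u_kV_{k-1},\qquad D_k=\xi_k-\beta V_{k-1}\quad(k\ge1).$$
The sequence $\xi_j$ is nondecreasing by Lemma 2.2.

**Lemma 3.1.** *We have*
$$\sum_{k\ge1}h_kV_k=-\xi_0\ge0, \tag{3.1}$$
$$V_k-V_{k-1}=\theta_kD_k,\qquad D_{k+1}=\xi_{k+1}-\xi_k+u_kD_k. \tag{3.2}$$
*If $D_k\ge0$, then $D_{k+1}\ge0$. If $\xi_k\ge0$, then $D_k\ge0$.*

*Proof.* Iteration gives $V_k=\sum_{j\le k}\theta_j\xi_ju_{j+1}\cdots u_k$. Thus $\sum_kh_kV_k=\sum_jw_j\theta_j\xi_j$, and (3.1) follows from (2.4).

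The identities (3.2) follow from $u_k=1-\beta\theta_k$. The second of them gives the first assertion on signs. Finally, (2.1) and the monotonicity of $\xi_j$ give $\beta V_{k-1}\le(1-u_1\cdots u_{k-1})\xi_k$. This proves the last assertion. ∎

**Theorem 3.1.** *Suppose that either*

(a) *$\beta=0$, $c>\rho$ and $EK<\infty$, or*

(b) *$\beta>0$ and $K$ is IFR.*

*Then $N_{c+1}\le_{st}N_c$, and consequently $L_{w,c+1}\le_{st}L_{w,c}$.*

*Proof.* An IFR law has finite mean, so $\sum_j\bar h_j<\infty$ in both cases. Let $f$ be bounded and nondecreasing. The sequences $\theta_j$, $\xi_j$ and $D_j$ are bounded, so all series below converge absolutely.

Keeping the same $\xi_k$, define $V'_0=0$ and $V'_k=\theta'_k\xi_k+u'_kV'_{k-1}$. By (2.4), Lemma 2.2(ii) and (3.1),
$$\frac{Ef(N_{c+1})-Ef(N_c)}{\pi'_0}\le\xi_0+\sum_jw'_j\theta'_j\xi_j=-\sum_kh_k(V_k-V'_k).$$
Subtracting the two recursions gives
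$$V_k-V'_k=u'_k(V_{k-1}-V'_{k-1})+(\theta_k-\theta'_k)D_k .$$
Therefore, with $j$ restricted to the set where $\bar h_j>0$,
$$\sum_kh_k(V_k-V'_k)=\sum_j\gamma_j\,\bar h_j\theta_jD_j,\qquad \gamma_j:=\frac{w'_j}{\bar h_j}\Big(1-\frac{\theta'_j}{\theta_j}\Big).$$

We claim that $\gamma_j$ is nonnegative and nondecreasing. For its second factor, this is Lemma 2.3. Its first factor is
$$w'_j/\bar h_j=E\big(u'_{j+1}\cdots u'_K\mid K\ge j\big).$$
In case (a) this equals $1$. In case (b), the conditional law of $K-j$ given $K\ge j$ decreases stochastically with $j$, while $u'_i\le1$ is nondecreasing in $i$. So the first factor is nondecreasing, and the claim follows.

By (3.1) and (3.2),
$$\sum_j\bar h_j\theta_jD_j=\sum_kh_kV_k\ge0 .$$
There is thus a first index $j^*$ with $\bar h_{j^*}>0$ and $D_{j^*}\ge0$. Lemma 3.1 gives $(\gamma_j-\gamma_{j^*})D_j\ge0$ for every $j$. Hence
$$\sum_j\gamma_j\bar h_j\theta_jD_j\ge\gamma_{j^*}\sum_j\bar h_j\theta_jD_j\ge0,$$
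and $Ef(N_{c+1})\le Ef(N_c)$. ∎

**Remark 3.1.** Part (a) makes no assumption on the shape of the resurrection law. It shows that both means in [11, Corollary 3.2] are nonincreasing in $c$. Part (b) gives the same conclusion for [11, Corollary 4.1] when $K$ is IFR. We do not claim that IFR is necessary.

**Proposition 3.1.** *Let $\beta>0$, $EK<\infty$ and $f(i)=i$. Then*
$$EN_c-EN_{c+1}=\theta\sum_{j>c}\pi'_jD_j. \tag{3.3}$$
*In particular, $EN_{c+1}>EN_c$ is possible only if $EN_c>c+1$.*

*Proof.* Put $L=EN_c$. Here $V_k=S_c(k)-LT_c(k)$, so $QV(i)=L-i$ for $i\ge1$. By (3.1), the same equation holds for $i=0$. Therefore
$$Q'V(i)=L-i-1_{\{i>c\}}\theta D_i .$$
The rates are bounded, $V$ grows at most linearly, and $\pi'$ has finite mean. So $\pi'Q'V=0$, which is (3.3).

If $L\le c+1$, then $\xi_j\ge j-L\ge0$ for $j>c$. Lemma 3.1 then gives $D_j\ge0$ for these $j$. ∎

## 4. The queue with resurrection and catastrophes: when an extra server hurts

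In this section $\beta>0$. The rates $b_j$ and the total resurrection rate $h$ are fixed, and we choose the law of $K$. For $c<d$ define
$$\Gamma_{c,d}(\beta)=\sup_{k\ge1}\frac{1+hT_c(k)}{1+hT_d(k)} .$$

**Theorem 4.1.** *Let $\beta>0$ and $c<d$.*

(i) *We have $1<\Gamma_{c,d}(\beta)<\infty$. For every law of $K$ and every $l\ge1$,*
$$P(N_d\ge l)\le\Gamma_{c,d}(\beta)\,P(N_c\ge l).$$

(ii) *With suprema over the laws of $K$ with finite mean,*
$$\sup\frac{EN_d}{EN_c}=\sup\frac{EL_{w,d}}{EL_{w,c}}=\Gamma_{c,d}(\beta).$$
*Laws with two atoms suffice to approach both suprema.*

(iii) *If $c>\rho$, then*
$$\sup_{\beta>0}\Gamma_{c,d}(\beta)=\lim_{\beta\downarrow0}\Gamma_{c,d}(\beta)=\frac{d-\rho}{c-\rho}.$$
*If $c\le\rho<d$, then $\Gamma_{c,d}(\beta)\to\infty$ as $\beta\downarrow0$.*

*Proof.* (i) Finiteness follows from $T_c\le1/\beta$. By (2.1) and Lemmas 2.2 and 2.3, we have $T_d(k)\le T_c(k)$, strictly for $k>c$. So $\Gamma_{c,d}(\beta)>1$.

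By (2.3) and the last assertion of Lemma 2.2, the quantity $P(N_c\ge l)/P(N_c=0)$ is nonincreasing in $c$. By (2.5),
$$\frac{P(N_d=0)}{P(N_c=0)}=\frac{E[1+hT_c(K)]}{E[1+hT_d(K)]}\le\Gamma_{c,d}(\beta). \tag{4.1}$$
Together these give the bound on the tails.

(ii) Summing (i) over $l\ge1$, or over $l>d$, gives the two upper bounds.

For the lower bounds, fix $k$. Let $K=n$ with probability $n^{-1/2}$, and $K=k$ otherwise. By (2.2), $\beta S_c(n)=n+O(1)$ as $n\to\infty$. Hence (2.5) gives, for every fixed number of servers,
$$EN_c\sim\frac{\sqrt n}{\beta\,(h^{-1}+T_c(k))}. \tag{4.2}$$
The same holds for $EL_{w,c}$, which differs from $EN_c$ by at most $c$. Now take ratios and the supremum over $k$.

(iii) Let $c>\rho$. Since $\theta'\le1/(c+1-\rho)$, Lemma 2.3 gives
$$(c+1-\rho)\theta'_j\ge(c-\rho)\theta_j .$$
Also $u'_j\ge u_j$. By (2.1), $(c-\rho)T_c(k)$ is therefore nondecreasing in $c$. It follows that $\Gamma_{c,d}(\beta)\le(d-\rho)/(c-\rho)$.

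As $\beta\downarrow0$, $T_c(k)$ increases to the mean extinction time, which is $k/(c-\rho)+O(1)$. Letting first $\beta\downarrow0$ and then $k\to\infty$ proves that the bound is attained in the limit.

If $c\le\rho<d$, the mean extinction time is infinite with $c$ servers and finite with $d$ servers [11, Theorem 2.3(iii)]. This proves the last assertion. ∎

**Remark 4.1.** The laws in (4.2) do not depend on $c$. Thus, on any finite set of server numbers above $\rho$, the mean queue size can be made as nearly proportional to the spare capacity $c-\rho$ as we please. At $\beta=0$, by Theorem 3.1, it cannot increase at all.

The loss of monotonicity is not confined to specially chosen laws.

**Theorem 4.2.** *Let $\beta>0$ and $\sum_{j\ge2}b_jr^j<\infty$ for some $r>1$. Suppose that $K$ is long-tailed, that is, $\bar h_j>0$ for all $j$ and $\bar h_{j+1}/\bar h_j\to1$. Then, for all $c<d$,*
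$$\lim_{l\to\infty}\frac{P(N_d\ge l)}{P(N_c\ge l)}=\frac{P(N_d=0)}{P(N_c=0)}>1 .$$

*Proof.* Start $X^*$ at $K$, and let $\zeta$ be an independent exponential time of rate $\beta$. By (2.3),
$$P(N_c\ge l)=(\pi_0h/\beta)\,P(X^*_\zeta\ge l).$$
Let $U_+$ be the number of ordinary arrivals up to time $\zeta$. Let $U_-$ be the number of points of $\Pi_1,\dots,\Pi_c$ up to that time. Both are independent of $K$, and
$$K-U_-\le X^*_\zeta\le K+U_+ .$$

We have $Es^{U_+}<\infty$ for some $s>1$. As $K$ is long-tailed, there is a constant $C$ such that $P(K\ge l-i)\le Cs^iP(K\ge l)$ for all $i\ge0$ and $l\ge1$. Dominated convergence now shows that $P(K+U_+\ge l)$ and $P(K-U_-\ge l)$ are both asymptotic to $P(K\ge l)$.

Thus $P(N_c\ge l)\sim\pi_0\bar h_l/\beta$, which gives the limit. It exceeds $1$ by the equality in (4.1), because $K$ is unbounded and $T_d(k)<T_c(k)$ for $k>c$. ∎

We next consider batches of size about $1/\beta$. Let $\mathcal C$ be a finite nonempty set of integers greater than $\rho$, and write $x_c=c-\rho$.

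**Lemma 4.1.** *Let $c>\rho$. If $\beta\downarrow0$ and $\beta k\to z>0$, then*
$$\beta T_c(k)\to1-e^{-z/x_c},\qquad \beta^2S_c(k)\to z-x_c(1-e^{-z/x_c}).$$

*Proof.* The first limit follows from (2.1), because $u_j=1-\beta\theta_j$, the $\theta_j$ are bounded, and $\theta\to1/x_c$. The second then follows from (2.2), since $T_c(c)$ stays bounded. ∎

**Theorem 4.3.** *Let $Z$ be a positive, unbounded random variable with finite mean, and put $R(z)=E(Z-z\mid Z>z)$. If $K=\lceil Z/\beta\rceil$ and $c>\rho$, then*
$$\lim_{\beta\downarrow0}\beta EN_c=\frac{\int_0^\infty R(z)\,e^{-z/x_c}P(Z>z)\,dz}{\int_0^\infty e^{-z/x_c}P(Z>z)\,dz}. \tag{4.3}$$
*If $R$ is strictly increasing, then $c\mapsto EN_c$ is strictly increasing on $\mathcal C$ for all sufficiently small $\beta$.*

*Proof.* We have $\beta T_c(K)\le1$ and $\beta^2S_c(K)\le Z+\beta+\rho$. By (2.5), Lemma 4.1 and dominated convergence,
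$$\beta EN_c\to\frac{EZ-x_c(1-Ee^{-Z/x_c})}{1-Ee^{-Z/x_c}} .$$
Fubini's theorem turns this into (4.3).

Increasing $x_c$ multiplies the weight in (4.3) by a strictly increasing function of $z$. It therefore strictly increases the weighted average of any strictly increasing $R$. ∎

**Remark 4.2.** Any nontrivial mixture of two distinct exponential laws has strictly increasing $R$. The corresponding $K$ is a mixture of two geometric laws. So Theorem 3.1(b) fails for mixtures arbitrarily close to the geometric law, which itself is IFR.

For exponential $Z$, the limit (4.3) does not depend on $c$. Perturbing this case produces arbitrary patterns.

**Theorem 4.4.** *There are $\varepsilon,\beta_0>0$, depending on $\mathcal C$, $h$ and the $b_j$, with the following property. For every $0<\beta<\beta_0$ and every $\ell\in[1-\varepsilon,1+\varepsilon]^{\mathcal C}$, some law of $K$ with at most $|\mathcal C|+1$ atoms satisfies*
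$$EN_c=\ell_c/\beta\qquad\text{for all }c\in\mathcal C.$$
*The same statement holds with $EL_{w,c}$ in place of $EN_c$.*

*Proof.* By (2.5), the required equations are $Eg^{\beta,\ell}(K)=0$, where $g^{\beta,\ell}(k)\in\mathbb R^{\mathcal C}$ has components
$$g^{\beta,\ell}_c(k)=\beta^2S_c(k)-\ell_c\,\beta\big(h^{-1}+T_c(k)\big).$$
Let $\beta\downarrow0$ and $\ell\to(1,\dots,1)$. By Lemma 4.1, $g^{\beta,\ell}(\lceil z/\beta\rceil)$ converges, for each $z>0$, to the vector $g(z)$ with components
$$g_c(z)=z-(1+x_c)(1-e^{-z/x_c}).$$
Direct integration gives $\int_0^\infty g(z)e^{-z}dz=0$.

We claim that $0$ is an interior point of the convex hull of $\{g(z):z>0\}$. Otherwise some $\alpha\ne0$ satisfies $\alpha\cdot g(z)\ge0$ for all $z>0$. Since its integral against $e^{-z}$ vanishes, $\alpha\cdot g$ is identically zero. This is impossible, because the functions $1$, $z$ and $e^{-z/x_c}$ $(c\in\mathcal C)$ are linearly independent.

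Hence $0$ is interior to the convex hull of finitely many points $g(z_1),\dots,g(z_m)$. This property persists under small changes in those points. For small $\beta$ and $\varepsilon$, the origin is therefore a convex combination of the vectors $g^{\beta,\ell}(\lceil z_i/\beta\rceil)$. By Carathéodory's theorem, $|\mathcal C|+1$ of them suffice. The weights define the law of $K$.

For $EL_{w,c}$, replace $X^*_t$ by $(X^*_t-c)^+$ in the definition of $S_c$. This changes $\beta^2S_c(k)$ by at most $c\beta$, so the same proof applies. ∎

**Corollary 4.1.** *For all sufficiently small $\beta>0$, every ordering of the numbers $EN_c$ $(c\in\mathcal C)$, with or without ties, occurs for some finitely supported law of $K$. In particular, any nonempty subset of $\mathcal C$ can be the set of minimizers over $\mathcal C$. The same holds for $EL_{w,c}$.*

## 5. The smallest batch for which an extra server hurts

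Fix $c>\rho$, the rate $h$, and rates $b_j$ with $\sum_{j\ge2}j^3b_j<\infty$. Let $n(\beta)$ be the least $n$ such that some law of $K$ on $\{1,\dots,n\}$ gives $EN_{c+1}>EN_c$. It is finite for every $\beta>0$, by Theorem 4.1.

Let $W$ be the mean time that $X^*$, started at $c$, spends in $\{1,\dots,c\}$. It is the same for $c$ and for $c+1$ servers, because every excursion above $c$ returns to $c$. Put
$$x=c-\rho,\qquad v=\sum_{k\ge1}k(k+1)b_{k+1},\qquad A=x(x+1)(h^{-1}+W).$$

**Theorem 5.1.** *Under these assumptions,*
$$\lim_{\beta\downarrow0}\beta\,n(\beta)^2=\sigma^*:=\inf_Z\frac{6\,[A\,EZ^2+v\,(EZ)^2]}{2\,EZ\,EZ^3-3\,(EZ^2)^2}. \tag{5.1}$$
*The infimum is over random variables with values in $(0,1]$ for which the denominator is positive. Moreover,*
$$3A\le\sigma^*\le144A+72v .$$

*Proof.* The denominator is at most $2EZ^2$, so $\sigma^*\ge3A$. For the upper bound, take $Z=1$ with probability $1/10$ and $Z=1/6$ otherwise. Its first three moments are $1/4$, $1/8$ and $5/48$, and the denominator equals $1/192$.

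In Steps 1–3, $\beta\downarrow0$ and $K\le n=O(\beta^{-1/2})$. Estimates are uniform over the laws of $K$, and $C$ denotes a constant independent of $\beta$ and of that law. Write
$$m_i=EK^i,\qquad L=EN_c,\qquad L'=EN_{c+1},\qquad M'=EN_{c+1}^2 .$$

*Step 1: moments.* Let $Y$ be the equilibrium size of the ordinary $M^X/M/1$ queue with the given arrivals and service rate $c$. The standard moment formulas give $EY=v/(2x)$ and $EY^2<\infty$; see, for example, [4]. The process $X^{(c)}-c$ in the proof of Lemma 2.2 is this queue started empty, and it increases stochastically to $Y$.

Consequently, $\nu_j$ and $\nu'_j$ lie stochastically between $j$ and $j+c+Y$. Also, for $j\ge c$, the mean of $\nu_j$ is $j+\kappa$, where $\kappa\to v/(2x)$.

The $\theta_j$ and $\theta'_j$ lie between two positive constants, with $\theta\to1/x$ and $\theta'\to1/(x+1)$. Since $\beta n\to0$, both $w_j$ and $w'_j$ equal $(1+o(1))\bar h_j$, uniformly in $j$. Thus (2.4) gives
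$$\pi'_0\asymp\frac1{m_1},\qquad L\asymp L'\asymp\frac{m_2}{m_1},\qquad M'\asymp\frac{m_3}{m_1}. \tag{5.2}$$
If, in addition, $n\to\infty$ and $m_1/n$ is bounded away from zero, it gives
$$h\pi'_0\sim\frac{x+1}{m_1},\qquad L\sim L'\sim\frac{m_2}{2m_1},\qquad M'\sim\frac{m_3}{3m_1}. \tag{5.3}$$

*Step 2: the difference of the means.* Use Lemma 3.1 with $f(i)=i$. For $k\ge c$, (3.2) reads $D_{k+1}=1+uD_k$. Since $L=O(n)$, we have $V_{c-1}=O(n)$. Hence
$$D_{c+i}=\sum_{l=0}^{i-1}u^l+u^iD_c,\qquad D_c=c+\kappa-L+O(\beta n).$$
Put $\eta=1-u=\beta\theta$, and use $0\le u^l-1+\eta l\le\min(\eta l,\eta^2l^2)$. For $j>c$ we obtain
$$D_j=j+\kappa-L-\eta\Big(\frac{j^2}2-Lj\Big)+O\big(\beta n+\beta j+\beta j^2\min(1,\beta j)+\beta^2nj^2\big).$$

By Step 1, $N_{c+1}\le_{st}n+c+Y$. Splitting according to whether $Y\le n$, we see that the $\pi'$-average of the error is $O(\beta n+\beta^2n^3)=o(1)$. For $j\le c$, the term $\eta(j^2/2-Lj)$ is itself $O(\beta n)$.

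Substitute this expansion into (3.3), and use
$$\sum_{j>c}\pi'_j(j-L)=L'-L+\sum_{j\le c}\pi'_j(L-j).$$
The result is
$$\Big(1+\frac1\theta\Big)(L-L')=\sum_{j\le c}\pi'_j(L-j)+\kappa P(N_{c+1}>c)-\beta\theta\Big(\frac{M'}2-LL'\Big)+o(1). \tag{5.4}$$

*Step 3: the limit.* Suppose that $\beta n^2\to\sigma\in(0,\infty)$, and that $K/n$ converges in law to a variable $Z$ with values in $[0,1]$ and $EZ>0$. Put $z_i=EZ^i$ and $q=P(Z>0)$.

Consider the stopped queue with $c+1$ servers. Its expected discounted time in $\{1,\dots,c\}$ is at most $W$ from every initial state. It tends to $W$ uniformly over initial states in $[c,n]$, because $\beta n\to0$. Also $\liminf P(K\ge c)\ge q$. So (2.3) gives
$$\liminf\frac{P(N_{c+1}\le c)}{h\pi'_0}\ge h^{-1}+qW\ge q(h^{-1}+W),$$
and the ratio converges to $h^{-1}+W$ when $q=1$. Inserting this and (5.3) into (5.4) yields
$$\liminf\Big(1+\frac1\theta\Big)(L-L')\ge\frac{6qAz_2+6vz_1^2-\sigma(2z_1z_3-3z_2^2)}{12\,x\,z_1^2}. \tag{5.5}$$
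When $q=1$, the limit exists and equals the right-hand side.

*Step 4: the upper bound.* Let $\sigma>\sigma^*$, and choose $Z$ for which the ratio in (5.1) is less than $\sigma$. Take $n=\lfloor\sqrt{\sigma/\beta}\rfloor$ and $K=\lceil nZ\rceil$. Then $q=1$, and the limit in (5.5) is negative. Thus $L'>L$ for all small $\beta$, and
$$\limsup_{\beta\downarrow0}\beta n(\beta)^2\le\sigma^* .$$

*Step 5: the lower bound.* Take $n=n(\beta)$ and a law on $\{1,\dots,n\}$ with $L'>L$. By Step 4, the preceding estimates apply. Proposition 3.1 gives $L>c+1$, so every term of the sum in (5.4) is nonnegative. Therefore
$$\pi'_0L\le\beta\theta M'/2+o(1).$$
By (5.2), the left-hand side is at least $m_2/(Cm_1^2)\ge1/C$, so the $o(1)$ term can be absorbed. Using $m_3\le nm_2$, we find that $\beta nm_1\ge1/C$. Since $m_1\le n=O(\beta^{-1/2})$, both $m_1$ and $n$ are of exact order $\beta^{-1/2}$.

Every sequence of values $\beta\downarrow0$ thus has a subsequence to which Step 3 applies. Along it, the numerator in (5.5) is nonpositive.

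Let $\tilde Z$ be $Z$ conditioned to be positive, with moments $\tilde z_i=z_i/q$. Dividing that numerator by $q^2$ gives
$$6(A\tilde z_2+v\tilde z_1^2)\le\sigma(2\tilde z_1\tilde z_3-3\tilde z_2^2).$$
The left-hand side is positive, so $\tilde Z$ is admissible in (5.1) and $\sigma\ge\sigma^*$. Hence $\liminf_{\beta\downarrow0}\beta n(\beta)^2\ge\sigma^*$. ∎

**Remark 5.1.** Under the assumptions of this section, Theorem 5.1 measures how much of Theorem 3.1(a) survives rare catastrophes. Fix $0<\delta<1$. For all small $\beta$, the inequality $EN_{c+1}\le EN_c$ holds for every resurrection law bounded by $(1-\delta)\sqrt{\sigma^*/\beta}$. It fails for some law bounded by $(1+\delta)\sqrt{\sigma^*/\beta}$.
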